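# KOLMOGOROV ENVELOPE MLE AND LR TESTS: LOCATION–TRANSFORMATION MODELS WITHOUT A DENSITY

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose the lifetimes in two right censored samples differ by an unknown shift and by a smooth parametric transformation, such as a proportional change of hazard. The nonparametric MLE breaks down in this model. Following the envelope idea of Zhou (2001), we maximize the empirical likelihood over a larger parameter space, taken here to be a shrinking Kolmogorov tube around the model. We assume that the lifetime distributions are continuous and satisfy an identifiability condition and a rank condition. They need not have densities, and the independent censoring is arbitrary.

We show that the likelihood ratio test for the shift, with the chi-square critical value, has asymptotic level at most the nominal one. When the transformation is known, this holds uniformly over all continuous distributions, provided the uncensored fractions are bounded below. The likelihood ratio for the transformation parameter is asymptotically chi-square.

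If a lifetime distribution has finite Fisher information, the estimators of the shift, the transformation and the survival curves are efficient. If the information for the shift is infinite, the other estimators attain the efficiency bound of the model in which the shift is known. For uncensored data in the shift model and the shift proportional hazard model, these two cases cover every continuous distribution at which the parameter is identifiable.

*AMS Subject Classification:* Primary 62G20; secondary 62G10, 62N02.

*Key Words and Phrases:* Adaptive Estimation, Censored Data, Empirical Likelihood, Gaussian Isoperimetry, Wilks Theorem.

## 1. Introduction

Empirical likelihood can change the masses of an empirical distribution, but it cannot move them. It therefore fails when a parameter acts on the time axis, even for a shift between two samples. Zhou (2001) proposed to maximize the likelihood over an *envelope* of the model, defined by finitely many constraints, and to add constraints as the sample grows. He treated the shift model with a fixed number of smooth constraints. He left open the choice of constraints, the theory for a shrinking envelope, and efficient estimation of the distribution itself. He also left for later work the location–transformation models, in which a treatment both delays a disease and changes its hazard.

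In Zhou's formulation the distribution is arbitrary and no density is assumed. We ask whether one likelihood can give valid tests and efficient estimators at that level of generality. For continuous distributions we give a positive answer, under the identification conditions of Section 3.1 and with the exception for efficiency described in Remark 2. We impose the model equation at *all* time points, apart from a vanishing right tail, but only approximately. The procedure uses no grid, basis, kernel or estimated score.

Adaptive inference for an uncensored shift goes back to Stein (1956), Hájek (1962), van Eeden (1970) and Beran (1974). Stone (1975) treated the center of symmetry, and obtained an error $o_p(n^{-1/2})$ when the Fisher information is infinite. Saha, Das and Laha (2023) use log-concavity to avoid tuning. For censored data, Lai and Ying (1991), Hsieh (1996) and Zeng and Lin (2007) construct efficient estimators under smoothness conditions. On a logarithmic time scale the shift proportional hazard model is the two-sample case of the model of Chen and Jewell (2001). Efficient kernel and spline estimators for it are given by Tseng and Shu (2011) and Zhao, Wu and Yin (2017), again for smooth hazards. For Wilks theorems with infinite dimensional nuisance parameters, many constraints or irregular constraints, see Murphy and van der Vaart (1997), Hjort, McKeague and Van Keilegom (2009) and Peng and Schick (2018).

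To our knowledge, no earlier result gives efficiency or a Wilks theorem in a location–transformation model without a density. Nor do we know of a likelihood ratio test for a censored shift that is both efficient and uniformly valid over continuous distributions.

Our envelope has relatives in minimum Kolmogorov distance estimation (Rao, Schuster and Littell 1975), the taut string (Davies and Kovac 2001), and likelihoods maximized over a neighborhood (Nguyen et al. 2019). Two arguments drive the proofs. Averaging the constraint at a scale determined by the distribution bounds the criterion below by a convex one, however rough that distribution is. Gaussian isoperimetry then shows that the resulting likelihood ratio is stochastically no larger than $\chi^2_1$, with no quadratic expansion in the shift.

## 2. The Location–Transformation Problem and the Kolmogorov Envelope

For $j=0,1$ we observe $n_j$ i.i.d. copies of $(\min(T_j,C_j),\,I_{[T_j\le C_j]})$. The two samples are independent, and $C_j$ is independent of $T_j$. Throughout the paper:

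- $T_j$ has a continuous distribution function $F_j$ on the real line;
- $C_j$ has an arbitrary distribution on $(-\infty,\infty]$, with $P(T_j\le C_j)>0$;
- $N=n_0+n_1$ and $n_j/N=\rho_j+O(N^{-1/2})$, with $\rho_j>0$.

Write $A_j=-\log(1-F_j)$.

**Original model.** The distribution $F_0$ is unknown, and
$$A_1(t+\theta)=\Gamma(A_0(t),\beta)\qquad\text{for all }t. \tag{1}$$
Here $\theta\in R$, and $\beta$ lies in a compact box $B\subset R^p$ with the true value $\beta_0$ in its interior. We allow $p=0$. The known function $\Gamma(x,\beta)$ is twice continuously differentiable on $[0,\infty)\times B$, with $\Gamma(0,\beta)=0$ and $\Gamma_x>0$. We assume that
$$\Gamma_x,\quad 1/\Gamma_x,\quad \Gamma_{xx},\quad \Gamma_{x\beta},\quad \Gamma_{\beta\beta}/(1+x)\qquad\text{are bounded.}$$
The choice $\Gamma=x$ is the shift model, and $\Gamma=e^\beta x$ is Zhou's shift proportional hazard model. The choice $\Gamma=\log\{1+e^\beta(e^x-1)\}$ combines a shift with proportional odds.

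**Enlarged model.** Let $t_{ji}$ be the uncensored times in sample $j$ and $R_{ji}$ the numbers at risk. A candidate for $A_j$ is a step function $L_j$ with jumps $l_{ji}\in(0,\infty]$ at the $t_{ji}$. The log empirical likelihood of $L=(L_0,L_1)$, in hazard form, is
$$\log Lik(L)=\sum_{j,i}\left\{\log(1-e^{-l_{ji}})-(R_{ji}-1)\,l_{ji}\right\}.$$
It is maximized by $\tilde A=(\tilde A_0,\tilde A_1)$, minus the logarithms of the two Kaplan–Meier estimators. Put $D(L)=2\{\log Lik(\tilde A)-\log Lik(L)\}$.

Choose any sequence $k=k_N$ with
$$k\to\infty,\qquad \log k=o(\log N).$$
Let $\hat\tau_j$ be the $\lceil N/k\rceil$-th largest uncensored time in sample $j$, and let
$$E_\theta=\{t:\ t\le\hat\tau_0,\ t+\theta\le\hat\tau_1\}.$$
Define
$$\Delta(t)=\sqrt N\,\{L_1(t+\theta)-\Gamma(L_0(t),\beta)\},\qquad Q(\theta,\beta,L)=D(L)+k^2\sup_{t\in E_\theta}|\Delta(t)|. \tag{2}$$

The **Kolmogorov envelope MLE** $(\hat\theta,\hat\beta,\hat A_0,\hat A_1)$ is any minimizer of $Q$. If $\hat\epsilon$ is the value of the supremum at the minimizer, the estimator maximizes the likelihood over the envelope $\{\sup|\Delta|\le\hat\epsilon\}$. The proofs show that $\hat\epsilon\to0$ in probability.

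A minimizer exists, because $Q$ depends on $\theta$ only through the ordering of the points $t_{0i}$ and $t_{1i}-\theta$. When $\Gamma$ is linear in $x$, the minimization over $L$ is a convex program.

For a hypothesis $H_0$ that fixes some coordinates of $(\theta,\beta)$, the **envelope likelihood ratio statistic** is
$$T=\min_{H_0}Q-\min Q .$$
We write $T_\theta$ when the hypothesis is $\theta=\theta_0$.

## 3. Scope of the Assumptions

By translating the second sample we take $\theta_0=0$ in all assumptions and proofs. The increments of $A_0$ and $A_1$ are then comparable up to constants. Define
$$y_j(t)=\rho_jP(\min(T_j,C_j)\ge t),\qquad q_j(t)=\rho_jP(t\le T_j\le C_j),\qquad v_j(t)=\int_{-\infty}^t\frac{dA_j}{y_j}.$$
Then $dq_j=-y_j\,dA_j$ and $q_j\le y_j$. Also $v_j\le1/y_j$, because $y_je^{A_j}$ is nonincreasing. Let $b_j=\sup\{t:q_j(t)>0\}$ and $b=\min(b_0,b_1)$. Neither $A_j$ vanishes identically on $(-\infty,b)$. Finally, put
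$$\kappa(t)=\Gamma_x(A_0(t),\beta_0),\qquad \psi(t)=\Gamma_\beta(A_0(t),\beta_0).$$
Both are Lipschitz functions of $A_0(t)$.

### 3.1 Identification

We use an identifiability condition and a rank condition.

**(I1)** If $A_1(t+\theta)=\Gamma(A_0(t),\beta)$ whenever $t<b$ and $t+\theta<b$, then $(\theta,\beta)=(0,\beta_0)$.

**(I2)** If $s\,dA_1(t)=u^T\psi(t)\,dt$ as measures on $(-\infty,b)$, then $s=0$ and $u=0$.

Both hold automatically when $p=0$. In the shift proportional hazard model both hold unless
$$A_0(t-d)=c\,A_0(t)\quad\text{for all }t<b,\ \text{ for some }c,d>0 .$$
This exception cannot occur when the lifetimes are bounded below. Without censoring it is exactly the case in which $(\theta,\beta)\in R^2$ is not identifiable.

We show in the appendix that (I1) and (I2) give $t_1<b$ and $c>0$ such that
$$\sup_{t,\;t+\theta\,\le\, t_1}|A_1(t+\theta)-\Gamma(A_0(t),\beta)|\ \ge\ c\,|\beta-\beta_0|\qquad\text{for all }\theta\in R,\ \beta\in B. \tag{3}$$

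### 3.2 Regular and singular distributions

Let $H=L^2(v_0)\oplus L^2(v_1)$, with $v_j$ regarded as a measure on $(-\infty,b_j)$. We denote the norm by $|\cdot|$ and orthogonal projections by $\Pi$. For $h=(h_0,h_1)\in H$ put
$$U_jh(t)=\int_{-\infty}^th_j\,dv_j,\qquad Uh=U_1h-\kappa\,U_0h\quad\text{on }(-\infty,b).$$
One may think of $U_jh$ as a perturbation of $A_j$, and of $|h|^2$ as its Fisher information. Let $e_{jt}\in H$ represent the functional $h\mapsto U_jh(t)$, and let $\mathcal T=\{h:Uh=0\}$.

We have $\psi=U(0,\,y_1\Gamma_{x\beta}/\Gamma_x)$ componentwise. So there is a unique vector $g_\beta$ of $p$ elements of $\mathcal T^\perp$ with $Ug_\beta=\psi$.

We call the true distribution **regular** if $A_1$ has a density $a$ on $(-\infty,b)$ of the form $a=Ug_\theta$, with $g_\theta\in\mathcal T^\perp$. Otherwise we call it **singular** and set $g_\theta=0$. These are the cases of finite and infinite information for the shift. Put
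$$\mathcal G=\operatorname{span}(g_\theta,g_\beta),\qquad \mathcal S=\mathcal T\oplus\mathcal G .$$
Let $\mathcal I_\beta$ be the Gram matrix of $g_\beta$. In the regular case let $\mathcal I$ be the Gram matrix of $(-g_\theta,g_\beta)$. Both are nonsingular by (I2).

The Fisher information for location of $F_j$ equals $\int(a_j'/a_j)^2dF_j$, where $a_j$ is its hazard rate (Efron and Johnstone 1990). If it is finite for one $j$, then $a_j=U_jh$ with $h_j=y_ja_j'/a_j$, and the distribution is regular. If $A_1$ has no continuous density on $(-\infty,b)$, the distribution is singular.

### 3.3 The shift proportional hazard model

Let $\lambda=e^{\beta_0}$ and $v=v_1+\lambda^2v_0$ on $(-\infty,b)$. Then $\mathcal T^\perp$ consists of the pairs $h=(-\lambda g,g)$ with $g\in L^2(v)$. For these, $Uh=\int g\,dv$ and $|h|^2=\int g^2dv$. It follows that
$$\mathcal I=\int\begin{pmatrix}(a'/a)^2&-a'/a\\-a'/a&1\end{pmatrix}d\nu,\qquad d\nu=\frac{y_0y_1}{y_0+\lambda y_1}\,dA_1\ \text{ on }(-\infty,b). \tag{4}$$
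Regularity means that $a$ is locally absolutely continuous and $\int(a'/a)^2d\nu<\infty$. The number $\mathcal I_\beta=\int d\nu$ is the information in Cox's partial likelihood when the shift is known. For the shift model, take $\lambda=1$ and keep the upper left entry of (4).

Without censoring, $\nu$ is comparable to the $F_j$ with the larger hazard. Regularity is then equivalent to finite Fisher information of that $F_j$.

## 4. Large Sample Results

We write $x\lesssim y$ if $x\le C(k\log N)^Cy$ for a constant $C$. The symbol $\eta$ denotes any quantity with $|\eta|\lesssim N^{-1/8}$, uniformly in the variables present. Thus $\eta\to0$, and $k^2\eta$ is again such a quantity.

Choose $\tau_j^-<\tau_j^+$ with
$$q_j(\tau_j^-)=1/k+N^{-1/3},\qquad q_j(\tau_j^+)=1/(2k).$$
On $(-\infty,\tau_j^+]$ the functions $1/y_j$, $v_j$ and $A_j$ are at most $2k$. Let $\sigma=\min(\tau_0^-,\tau_1^-)$, so that $\sigma\to b$. Let $\|\cdot\|$ be the supremum norm on $(-\infty,\sigma]$.

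Let $Z_0,Z_1$ be independent Brownian motions run on the clocks $v_0,v_1$. Put
$$X=Z_1-\kappa Z_0,\qquad W(h)=\sum_j\int h_j\,dZ_j .$$
We say that $L$ and $h\in H$ **match** if
$$\sqrt N(L_j-A_j)=Z_j-U_jh+\eta\quad\text{on }(-\infty,\tau_j^+],\qquad j=0,1 .$$

**Lemma 1** *The data and $Z_0,Z_1$ can be constructed on one probability space so that the following hold with probability tending to one.*

*(i) $\tau_j^-<\hat\tau_j<\tau_j^+$. Moreover $A_j(\hat\tau_j)-A_j(\tau_j^-)\lesssim N^{-1/3}$ and $A_j(\tau_j^+)-A_j(\hat\tau_j)\ge1/(3k)$.*

*(ii) If $|h|\lesssim1$, then $|Z_j-U_jh|\lesssim1$ on $(-\infty,\tau_j^+]$. This function changes by $\eta$ over any subinterval on which $A_j$ increases by $\lesssim N^{-1/3}$.*

*(iii) Every $L$ with $D(L)\lesssim1$ matches an $h$ with $|h|^2\le D(L)+\eta$. Every $h$ with $|h|\lesssim1$ matches an $L$ with $D(L)\le|h|^2+\eta$.*

*The bounds and probabilities are uniform over distributions with $P(T_j\le C_j)\ge c_0>0$.*

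PROOF: See appendix. ◇

From now on we work on the event of Lemma 1. Write $s=\sqrt N\theta$ and $u=\sqrt N(\beta-\beta_0)$. Suppose that $L$ matches $h$, that $|h|+|u|\lesssim1$, and that $t\in E_\theta$ satisfies $|A_1(t+\theta)-A_1(t)|\lesssim N^{-1/2}$. A Taylor expansion of $\Gamma$ and Lemma 1(ii) then give
$$\Delta(t)=(X-Uh-u^T\psi)(t_-)+\sqrt N\{A_1(t+\theta)-A_1(t)\}+\eta,\qquad t_-=\min(t,t+\theta). \tag{5}$$

The second term in (5) can depend on $\theta$ very irregularly. To deal with it, define
$$\omega(d)=\sup_{t\le\sigma}\{A_1(t)-A_1(t-d)\},\qquad \varphi_\theta(t)=\operatorname{sign}(\theta)\sqrt N\{A_1(t)-A_1(t-|\theta|)\}.$$
The modulus $\omega$ is continuous, nondecreasing and subadditive. Choose $d_N$ with $\omega(d_N)=N^{-1/3}$. For a fixed distribution $d_N\to0$. Let $K$ be a fixed smooth probability density with compact support in $(0,1)$, rescaled to $(0,d_N)$. Put $a_N=(K*A_1)'$ and
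$$G(h,s,u)=|h|^2+k^2\,\|X-Uh+s\,a_N-u^T\psi\|.$$
This function is convex. The kernel is used only in the proofs.

**Lemma 2** *Assume (I1) and (I2). Let $Q=Q(\theta,\beta,L)\le k^2$, and let $h$ be given by Lemma 1(iii). For large $N$, $|u|\lesssim1$, (5) holds on all of $E_\theta$, and*
$$G(h,s,u)\le Q+\eta,\qquad \|\varphi_\theta-s\,a_N\|\le2Q/k^2+\eta. \tag{6}$$

PROOF: By Lemma 1, $\sqrt N|L_j-A_j|\lesssim1$ on $(-\infty,\tau_j^+]$. Since $\sup|\Delta|\le1$, it follows that
$$|A_1(t+\theta)-\Gamma(A_0(t),\beta)|\lesssim N^{-1/2}\quad\text{on }E_\theta .$$
Now (3) gives $|u|\lesssim1$. Hence $|A_1(t+\theta)-A_1(t)|\lesssim N^{-1/2}$ on $E_\theta$, and (5) applies.

Every interval of length $|\theta|$ inside $(-\infty,\sigma]$ has end points $t$ and $t+\theta$ for some $t\in E_\theta$. Put $V=X-Uh-u^T\psi$. By (5) and Lemma 1(ii),
$$\omega(|\theta|)\lesssim N^{-1/2},\qquad \|V+\varphi_\theta\|\le\sup|\Delta|+\eta. \tag{7}$$
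For $\theta\ne0$, subadditivity gives $N^{-1/3}\le(1+d_N/|\theta|)\,\omega(|\theta|)$. Therefore $|\theta|/d_N\lesssim N^{-1/6}$.

Since $\int K''=0$, we have $\|(K*A_1)''\|\le C\omega(d_N)/d_N^2$. Taylor's formula yields
$$\|K*\varphi_\theta-s\,a_N\|\le C\sqrt N\,(\theta/d_N)^2N^{-1/3}\lesssim N^{-1/6}.$$
Also $K*V=V+\eta$ by Lemma 1(ii). Convolution with $K$ looks only backward in time, so it does not increase $\|\cdot\|$. Applying it in (7) gives
$$\|V+s\,a_N\|\le\sup|\Delta|+\eta .$$
Together with $|h|^2\le D(L)+\eta$, this proves the first part of (6). Together with (7), it proves the second. ◇

We next use the Gaussian isoperimetric inequality (Borell 1975, Sudakov and Tsirelson 1978) in the following form. Call a measurable function $Y$ of $(Z_0,Z_1)$ 1-*Lipschitz* if it changes by at most $|g|$ when each $Z_j$ is replaced by $Z_j+U_jg$. If $Y$ is 1-Lipschitz and $P(Y\le0)\ge1/2$, then $P(Y>c)\le1-\Phi(c)$ for $c>0$. Lipschitz properties of convex penalized least squares have been used for concentration before; see Bellec and Tsybakov (2017).

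For a nonnegative convex functional $f$ that is Lipschitz for $\|\cdot\|$, let
$$J(f)=\min_{h\in H}\{|h|^2+f(X-Uh)\},$$
and let $h_f$ be the unique minimizer. Strong convexity gives
$$|h|^2+f(X-Uh)\ge J(f)+|h-h_f|^2\qquad\text{for all }h. \tag{8}$$

**Lemma 3** *Let $f$ be a seminorm bounded by a multiple of $\|\cdot\|$.*

*(i) For a fixed bounded function $\phi$, put $f^*(x)=\inf_{s\in R}f(x+s\phi)$. Then $P\{J(f)-J(f^*)>c\}\le P(\chi^2_1>c)$ for all $c>0$.*

*(ii) For $g\in H$ and $c>0$, $P\{|W(g)-\langle g,h_f\rangle|>c|g|\}\le2\{1-\Phi(c)\}$.*

PROOF: Replacing $Z_j$ by $Z_j+U_jg$ turns $J(f)$ into
$$\min_x\{|g-x|^2+f(X+Ux)\},\qquad x=g-h.$$
For any convex $f$ as above, this function of $g$ is differentiable with gradient $2h_f$, where $h_f$ is computed from the translated processes. The minimizer $x=g-h_f$ is a nonexpansive function of $g$ (Moreau 1965).

For a unit vector $g'$, the variable $W(g')-\langle g',h_f\rangle$ is therefore 1-Lipschitz. It is odd in $(Z_0,Z_1)$ because $f$ is even, so its median is zero. This proves (ii).

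For (i), put $f_\pm(x)=\inf_{s\ge0}f(x\pm s\phi)$ and $\delta_\pm=J(f)-J(f_\pm)$. The functionals $f_\pm$ are convex and at most $f$. Applying (8) to $f_\pm$ at $h=h_f$ gives $|h_f-h_{f_\pm}|^2\le\delta_\pm$. Thus
$$|\nabla\delta_\pm|=2|h_f-h_{f_\pm}|\le2\sqrt{\delta_\pm},$$
and $\sqrt{\delta_\pm}$ is 1-Lipschitz.

The function $s\mapsto\min_h\{|h|^2+f(X-Uh+s\phi)\}$ is convex. It cannot fall below its value at zero on both sides of zero, so $\min(\delta_+,\delta_-)=0$. Changing the signs of $Z_0$ and $Z_1$ interchanges $\delta_+$ and $\delta_-$. Hence $P(\delta_\pm=0)\ge1/2$, and isoperimetry gives $P(\delta_\pm>c)\le1-\Phi(\sqrt c)$. Finally, $J(f)-J(f^*)=\max(\delta_+,\delta_-)$. ◇

**Theorem 1** *In the setting of Section 2, assume (I1) and (I2). Under the hypothesis $\theta=\theta_0$, for every $c>0$,*
$$\limsup_{N\to\infty}P(T_\theta>c)\le P(\chi^2_1>c).$$
*If $p=0$, in particular in the shift model, then for every $c_0>0$*
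$$\limsup_{N\to\infty}\ \sup\ P(T_\theta>c)\le P(\chi^2_1>c).$$
*The supremum is over all continuous $F_0$, all $\theta_0$, and all censoring distributions with $P(T_j\le C_j)\ge c_0$ for $j=0,1$.*

PROOF: Define
$$J_0=\min_hG(h,0,0),\qquad J_1=\inf_{h,u}G(h,0,u),\qquad J_2=\inf_{h,s,u}G(h,s,u).$$
Interpolate each Brownian motion linearly on a grid of mesh $k^{-1/2}$ in its own clock, which runs to at most $2k$. This gives an $h$ with $|h|^2=O_p(k^{3/2})$ and $\|X-Uh\|=O_p(k^{-1/4}\sqrt{\log k})$. Therefore
$$J_0=o_p(k^2). \tag{9}$$

If $G(h,0,u)\le k^2$, then $|h|\le k$ and $\|u^T\psi\|\lesssim1$, so $|u|\lesssim1$ by (I2). Take $L$ from Lemma 1(iii) and use (5) with $\theta=0$. By Lemma 1(i) and (ii), the suprema over $E_0$ and over $(-\infty,\sigma]$ differ by $\eta$. Thus $Q(0,\beta,L)\le G(h,0,u)+\eta$. Consequently, with probability tending to one,
$$\min_LQ(0,\beta_0,L)\le J_0+\eta,\qquad \min_{\beta,L}Q(0,\beta,L)\le J_1+\eta. \tag{10}$$

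By (9) and (10), Lemma 2 applies to the minimizer of $Q$. It gives $\min Q\ge J_2-|\eta|$. Hence
$$T_\theta\le J_1-J_2+\eta .$$
Now apply Lemma 3(i) with $f(x)=k^2\inf_u\|x-u^T\psi\|$ and $\phi=a_N$.

When $p=0$, neither (3) nor (I2) is needed. All other bounds depend on the distributions only through $c_0$, which proves the uniform statement. ◇

**Theorem 2** *In the setting of Section 2, assume (I1) and (I2).*

*(a) In the regular case,*
$$\sqrt N(\hat\theta-\theta_0,\ \hat\beta-\beta_0)\xrightarrow{\mathcal D}N(0,\mathcal I^{-1}).$$
*Under a hypothesis that fixes any $r$ coordinates of $(\theta,\beta)$, $T\xrightarrow{\mathcal D}\chi^2_r$.*

*(b) In the singular case,*
$$\sqrt N(\hat\theta-\theta_0)\xrightarrow{P}0,\qquad \sqrt N(\hat\beta-\beta_0)\xrightarrow{\mathcal D}N(0,\mathcal I_\beta^{-1}),$$
*and for every $t<b$*
$$\sqrt N\,\sup_{x\le t}|F_0(x+\hat\theta-\theta_0)-F_0(x)|\xrightarrow{P}0. \tag{11}$$
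*Under a hypothesis that fixes any $r$ coordinates of $\beta$, $T\xrightarrow{\mathcal D}\chi^2_r$.*

*(c) In both cases, $\sqrt N(\hat A_j-A_j)$ converges weakly to the process $x\mapsto W(\Pi_{\mathcal S}e_{jx})$, in the supremum norm on $(-\infty,t]$, for every $t<b_j$.*

PROOF: Call a random sequence of points $(\theta,\beta,L)$ *nearly optimal* if $Q\le J_0+O_p(1)$. By (10), the minimizers of $Q$, with or without a true hypothesis imposed, are nearly optimal. In Steps 1–3 we take any nearly optimal point, with $h,s,u$ as in Lemma 2. Let $h^0$ minimize $G(\cdot,0,0)$.

*Step 1: localization.* Applying Lemma 3(i) $p+1$ times gives $J_0-J_2=O_p(1)$. Use (8) for the seminorm that defines $J_2$. By (6), both $h$ and $h^0$ lie within $O_p(1)$ of its minimizer. By (6) and (9), the supremum norms in $G(h,s,u)$ and $G(h^0,0,0)$ are $o_p(1)$. Therefore
$$|h-h^0|=O_p(1),\qquad \|U(h-h^0)-s\,a_N+u^T\psi\|=o_p(1). \tag{12}$$

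Consider deterministic sequences with $|g_N|$ bounded and $\|Ug_N-s_Na_N+u_N^T\psi\|\to0$. Put $c_N=\max(1,|s_N|,|u_N|)$. Along a subsequence, $(s_N,u_N)/c_N\to(\bar s,\bar u)$ and $g_N/c_N\to\bar g$ weakly. By equicontinuity, $Ug_N/c_N\to U\bar g$ uniformly on each $(-\infty,t]$ with $t<b$. So $s_Na_N/c_N\to U\bar g+\bar u^T\psi$ in the same sense. Since $a_N\,dt\to dA_1$ in the sense of distributions,
$$\bar s\,dA_1=(U\bar g+\bar u^T\psi)\,dt\quad\text{on }(-\infty,b).$$

If $c_N\to\infty$, then $\bar g=0$ and $(\bar s,\bar u)\ne0$, contrary to (I2). So $(s_N,u_N)$ is bounded. If $\bar s\ne0$, the last display shows that the distribution is regular. In the singular case we must therefore have $s_N\to0$, and $s_Na_N\to0$ uniformly on each $(-\infty,t]$ with $t<b$.

These conclusions hold for all such sequences, so they apply in probability to (12). We obtain $|s|+|u|=O_p(1)$. In the singular case we obtain $s=o_p(1)$, and (6) gives $\varphi_\theta=o_p(1)$ uniformly on each $(-\infty,t]$ with $t<b$. This proves the first assertion of (b), and (11).

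*Step 2: the linear functionals of $h$.* Let $\tau^+=\min(\tau_0^+,\tau_1^+)$. In the regular case, the Cauchy–Schwarz inequality applied to $a=Ug_\theta$ gives
$$a(t)\lesssim1,\qquad |a(t)-a(t')|\lesssim|A_1(t)-A_1(t')|^{1/2}\qquad(t,t'\le\tau^+). \tag{13}$$
Hence $\|a_N-a\|=\eta$ in that case.

Put $m=s\,g_\theta-u^Tg_\beta\in\mathcal G$. In both cases (12) now gives $U(h-h^0-m)(t)=o_p(1)$ for each $t<b$. The vectors $e_{1t}-\kappa(t)e_{0t}$ represent these functionals, and they span a dense subspace of $\mathcal T^\perp$. Since $|h-h^0-m|=O_p(1)$, we get $\langle g,h-h^0-m\rangle=o_p(1)$ for every $g\in\mathcal T^\perp$.

Next consider $Y_N(g)=W(g)-\langle g,h^0\rangle$. For $g=e_{1t}-\kappa(t)e_{0t}$ it equals $(X-Uh^0)(t)=o_p(1)$. By Lemma 3(ii), this convergence extends to all of $\mathcal T^\perp$. Therefore
$$\langle g,h\rangle=W(g)+\langle g,m\rangle+o_p(1)\qquad\text{for each }g\in\mathcal T^\perp. \tag{14}$$

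*Step 3: moves that preserve the width of the envelope.* Let $g\in\mathcal S$ with $|g|\lesssim1$. Write $\Pi_{\mathcal G}g=s'g_\theta-u'^Tg_\beta$, with $s'=0$ in the singular case. Then $|s'|+|u'|\lesssim1$. Let $L'$ match $h+g$ as in Lemma 1(iii). We claim that
$$Q\big(\theta+s'/\sqrt N,\ \beta+u'/\sqrt N,\ L'\big)\le Q(\theta,\beta,L)+|h+g|^2-|h|^2+\eta. \tag{15}$$
It suffices to show that the supremum in (2) changes by $\eta$.

In the singular case $\theta$ is unchanged and $Ug=-u'^T\psi$. So the right side of (5) is unchanged up to $\eta$.

In the regular case consider any shift $|\theta|\lesssim N^{-1/2}$, and let $\hat\tau=\min(\hat\tau_0,\hat\tau_1)$. As $t$ runs over $E_\theta$, the point $t_-$ runs over a half-line whose end point lies in $[\hat\tau-|\theta|,\hat\tau]$. Lemma 1(i) and (13) give $1/(\tau^+-\hat\tau)\lesssim1$. So both $t$ and $t+\theta$ are at most $\tau^+$. By (13),
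$$\sqrt N\{A_1(t+\theta)-A_1(t)\}=s\,a(t_-)+\eta .$$
Then (5), (13) and Lemma 1 give $\sup_{E_\theta}|\Delta|=\|X-U(h-m)\|+\eta$. This applies before and after the move, and the move does not change $U(h-m)$. The claim follows.

*Step 4: the estimators and the tests.* For a finite dimensional subspace $\mathcal R$, write $\Pi_{\mathcal R}W=\sum_iW(g_i)g_i$, where the $g_i$ form an orthonormal basis of $\mathcal R$.

Let $\hat h,\hat m$ belong to the minimizer of $Q$. Taking $g=-\Pi_{\mathcal S}\hat h$ in (15), and then using (14), we get
$$|\Pi_{\mathcal S}\hat h|=o_p(1),\qquad \hat m=-\Pi_{\mathcal G}W+o_p(1). \tag{16}$$
The second relation gives the normal limits in (a) and (b).

For a hypothesis as in (a) or (b), let $\mathcal G_0\subset\mathcal G$ be spanned by the vectors of the free coordinates. Its orthogonal complement $\mathcal R$ in $\mathcal G$ has dimension $r$.

Starting from the minimizer of $Q$, the move $g=-\Pi_{\mathcal R}\hat m$ leads to a point that satisfies the hypothesis. By (15) and (16),
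$$T\le|\Pi_{\mathcal R}W|^2+o_p(1).$$
At the restricted minimizer we have $m\in\mathcal G_0$, so (14) gives $\Pi_{\mathcal R}h=\Pi_{\mathcal R}W+o_p(1)$. The move $g=-\Pi_{\mathcal R}h$ gives the reverse inequality. Thus $T=|\Pi_{\mathcal R}W|^2+o_p(1)$, and the limit is $\chi^2_r$.

For (c), the matching relation reads
$$\sqrt N(\hat A_j-A_j)(x)=W(e_{jx})-\langle e_{jx},\hat h\rangle+\eta .$$
Split $e_{jx}$ into its parts in $\mathcal S$ and $\mathcal S^\perp$. By (16) and (14), the right side is $W(\Pi_{\mathcal S}e_{jx})+o_p(1)$.

The right side also equals $Y_N(e_{jx})-\langle e_{jx},\hat h-h^0\rangle+\eta$. By Lemma 3(ii), the first term has sub-Gaussian increments in the metric $|v_j(x)-v_j(x')|^{1/2}$, uniformly in $N$. By (12), the second is Lipschitz in that metric with constant $O_p(1)$. This gives tightness. ◇

**Theorem 3** *Under the assumptions of Theorem 2, the following estimators are efficient in the sense of the convolution theorem.*

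*(a) If $F_0$ or $F_1$ has finite Fisher information for location: $\hat\theta$, $\hat\beta$ and $\hat A_j(t)$ for $t<b_j$, in model (1).*

*(b) In the singular case: $\hat\beta$ and $\hat A_j(t)$ for $t<b_j$, even in the smaller model in which $\theta$ is known.*

*For uncensored data with $\Gamma=x$ or $\Gamma=e^\beta x$, either (a) or (b) always applies.*

PROOF: Let $M_j$ be the counting process martingale of sample $j$, and put
$$S_N(g)=N^{-1/2}\sum_j\int(g_j/y_j)\,dM_j .$$
This is a sum of independent centered terms, with variance tending to $|g|^2$. The proof of Lemma 1 gives $S_N(e_{jt})=W(e_{jt})+o_p(1)$. The $e_{jt}$ span a dense subspace of $H$, so $S_N(g)=W(g)+o_p(1)$ for every $g$. The estimators are therefore asymptotically linear, with influence functions indexed by elements of $\mathcal S$.

Consider the paths $dA_0^\epsilon=(1+\epsilon c)\,dA_0$, $\beta=\beta_0+\epsilon u$, where $c$ and $\int_{-\infty}^tc\,dA_0$ are bounded. Both hazard ratios have bounded derivatives in $\epsilon$, so these paths are differentiable in quadratic mean.

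In case (a) we also translate the sample whose distribution has finite Fisher information, so that $\theta=\epsilon s$. The combined path is still differentiable in quadratic mean, because translation is a strongly continuous isometry on root densities and censoring preserves differentiability. In case (b) we take $s=0$.

The normalized score of such a path is $S_N(g)$, where $U_jg$ is the derivative of $A_j^\epsilon$. Differentiating (1) shows that
$$g\in\mathcal S,\qquad \Pi_{\mathcal G}g=u^Tg_\beta-s\,g_\theta .$$
We check in the appendix that the scores with $s=0$ and $u=0$ are dense in $\mathcal T$. So the scores form a dense linear subspace of $\mathcal S$.

By (16), the asymptotic covariances of $\sqrt N\hat\theta$ and $\sqrt N(\hat\beta-\beta_0)$ with $S_N(g)$ are $s$ and $u$. That of $\sqrt N(\hat A_j-A_j)(t)$ is $\langle\Pi_{\mathcal S}e_{jt},g\rangle=U_jg(t)$. The influence functions are thus gradients that lie in the closed tangent space. This is the criterion for regularity and efficiency (van der Vaart 1998, Lemma 25.23). The last assertion was shown in Section 3.3. ◇

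**Remark 1:** Every point of the confidence set $\{\theta:T_\theta\le c\}$ comes from a nearly optimal point. By Step 1, the set has diameter $O_p(N^{-1/2})$, and diameter $o_p(N^{-1/2})$ in the singular case. By Theorem 1 the same critical value is valid in both cases, so the user need not know which case holds.

**Remark 2:** One case is not covered by Theorem 3. A distribution can be regular although both $F_j$ have infinite Fisher information, because of irregularity at or beyond the end point $b$. Theorems 1 and 2 still apply there, but we do not claim efficiency.

**Remark 3:** In the singular case we do not claim that $\hat\theta$ has the best possible rate. For that question in the symmetric location problem, see Compton and Valiant (2025) and Wang and Gao (2026). Our results are asymptotic, and they do not single out a value of $k$ for a given sample.

## 5. Examples

We illustrate the two cases in the shift proportional hazard model.

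**Logistic baseline.** Take no censoring and $\beta_0=0$. Then $a'/a=1-F_0$ and $d\nu=\rho_0\rho_1\,dF_0$, so (4) gives
$$\mathcal I=\rho_0\rho_1\begin{pmatrix}1/3&-1/2\\-1/2&1\end{pmatrix}.$$
The limiting variance of $\hat\beta$ is $4/(\rho_0\rho_1)$. This is four times the variance with known delay, and by Theorem 3 no regular estimator can do better.

**Exponential baseline.** This is the distribution in Zhou's example of a treatment that delays the onset of a disease. The hazard jumps at onset, so the distribution is singular. Under any censoring allowed in Section 2, $\hat\beta$ has the limiting variance of Cox's estimator computed with the true delay. The procedure is not told that a jump exists.

**A very concentrated baseline.** Suppose the lifetimes are positive and $F_0(t)=1/\log(1/t)$ for small $t>0$. An error of any polynomial order in the shift would misalign the two distribution functions by far more than $N^{-1/2}$. Relation (11) shows that
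$$P\{|\hat\theta-\theta_0|\le e^{-C\sqrt N}\}\to1\qquad\text{for every }C.$$
Thus (11) can be much stronger than $\hat\theta-\theta_0=o_p(N^{-1/2})$.

## Appendix

PROOF OF LEMMA 1. We treat one sample and drop the index $j$. All functions are restricted to $(-\infty,\tau^+]$, where $\tau^+$ now denotes $\tau_j^+$. Let $R(t)$ be the number at risk.

*Part (i).* By the Dvoretzky–Kiefer–Wolfowitz inequality, $R/N$ and the empirical version of $q$ are uniformly within $N^{-1/2}\log N$ of $y$ and $q$, with probability tending to one. Since $dq=-y\,dA$ and $1/(2k)\le y\le1$, this proves (i).

The same bounds, with an integration by parts against the monotone function $y^{-2}$, give
$$\sup_t|\hat v(t)-v(t)|\lesssim N^{-1/2},\qquad \hat v(t)=N\sum_{t_i\le t}R_i^{-2}. \tag{17}$$

*The coupling.* The function $\tilde A$ differs from the Nelson–Aalen estimator by at most $\sum R_i^{-2}\lesssim N^{-1}$. The error of the latter is $\int dM/R$. The martingale
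$$\sqrt N\int\{1/R-1/(Ny)\}\,dM$$
has predictable variation $\lesssim N^{-1}$ on the event above. By Lenglart's inequality, with probability tending to one,
$$\sqrt N(\tilde A-A)=N^{-1/2}\int dM/y+\eta .$$

Order the possible records by listing first the uncensored and then the censored ones, each in order of time. This device is used by Burke, Csörgő and Horváth (1981). It makes $N^{-1/2}\int dM/y$ a linear function of a single uniform empirical process. Integration by parts shows that the linear map has norm $\lesssim1$ between supremum norms.

By Komlós, Major and Tusnády (1975), the uniform empirical process can be coupled with a Brownian bridge with uniform error $O_p(N^{-1/2}\log N)$. The image of the bridge is Gaussian with covariance $\{1+O(N^{-1/2})\}\,v(\min(t,t'))$. Rescale it, and extend it beyond $\tau^+$ by independent increments. We obtain $Z$ with
$$\sqrt N(\tilde A-A)=Z+\eta. \tag{18}$$

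*Part (ii).* We have $v\le2k$ and $dv\le2k\,dA$. So (ii) follows from the Brownian modulus of continuity and from
$$\Big|\int_t^{t'}h\,dv\Big|\le|h|\,|v(t')-v(t)|^{1/2}.$$

*Part (iii).* Put $\ell_i(l)=\log(1-e^{-l})-(R_i-1)l$, with maximizer $\tilde l_i$, and let
$$\Psi_i(z)=\sup_l\{\ell_i(l)-\ell_i(\tilde l_i)+z(\tilde l_i-l)\}.$$
The supremum is attained at $l_i(z)=-\log\{1-1/(R_i+z)\}$, as in Lemma 1 of Zhou (2001). We have $\Psi_i(0)=0$ and $\Psi_i'(z)=\tilde l_i-l_i(z)$. For $|z|\le N^{3/4}$,
$$\Psi_i''(z)=\frac1{(R_i+z)(R_i+z-1)}=(1+\eta)R_i^{-2}.$$
Write $x=\sqrt N(\tilde A-L)$. Take $z=\sqrt N\,g(t_i)$ in the definition of $\Psi_i$ and sum over $i$. For every function $g$ bounded by $N^{1/4}$, this gives
$$D(L)\ge2\int g\,dx-(1+\eta)\int g^2\,d\hat v. \tag{19}$$
Divide $(-\infty,\tau^+]$ into blocks $I$ with $N^{-1/4}\le v(I)\le2N^{-1/4}$. By (17), $\hat v(I)=(1+\eta)v(I)$.

Suppose first that $D(L)\lesssim1$. In (19) let $g$ be $\pm N^{1/8}$ times the indicator of a subinterval of a block. This shows that $x$ varies by $\lesssim N^{-1/8}$ within each block. Define $h$ on $I$ as the increment of $x$ over $I$ divided by $v(I)$, and let $h=0$ beyond $\tau^+$. Then $\sup_t|h(t)|\lesssim N^{1/8}$ and $x=\int h\,dv+\eta$. Taking $g=h$ in (19) gives $D(L)\ge(1+\eta)|h|^2$. With (18), this proves the first assertion.

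Suppose next that $|h|\lesssim1$, and let $g$ be its blockwise average. Then
$$|g|\le|h|,\qquad \sup_t|g(t)|\lesssim N^{1/8},\qquad \int_{-\infty}^t(g-h)\,dv=\eta .$$
Give $L$ the jumps $l_i(\sqrt N\,g(t_i))$ up to $\tau^+$, and the Kaplan–Meier jumps afterward. The formula for $\Psi_i''$ gives
$$dx=(1+\eta)\,g\,d\hat v,\qquad D(L)=(1+\eta)\int g^2\,d\hat v\le|h|^2+\eta .$$
Summing over blocks gives $x=\int h\,dv+\eta$. With (18), this proves the second assertion.

None of these estimates depends on the distributions, except through a lower bound on $q(-\infty)$. ◇

PROOF OF (3). If (3) fails, there are $t_m\uparrow b$ and $(\theta_m,\beta_m)$ for which the supremum, taken up to $t_m$, is less than $|\beta_m-\beta_0|/m$.

Fix $t'<b$ with $A_0(t')>0$, and evaluate at the $t$ with $\max(t,t+\theta_m)=t'$. If $|\theta_m|\to\infty$, one of the two terms tends to zero and the other stays bounded away from zero. So $\theta_m$ is bounded, and (I1) gives $(\theta_m,\beta_m)\to(0,\beta_0)$. Then
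$$A_1(t+\theta_m)-A_1(t)=(\beta_m-\beta_0)^T\psi(t)+o(|\beta_m-\beta_0|),$$
locally uniformly on $(-\infty,b)$. Divide by $|\theta_m|+|\beta_m-\beta_0|$, and take a subsequential limit in the sense of distributions. This gives $s\,dA_1=u^T\psi\,dt$ with $|s|+|u|=1$, contrary to (I2). ◇

DENSITY OF THE SCORES IN $\mathcal T$. Choose $j$ with $b_j=b$, and let $i$ be the other sample. For $h\in\mathcal T$, differentiating $U_1h=\kappa U_0h$ gives
$$h_j/y_j=h_i/y_i+\chi\,U_ih\quad\text{on }(-\infty,b), \tag{20}$$
where $\chi$ is a bounded function that does not depend on $h$. In particular, $h_i$ determines $h_j$.

Fix $t<b$, $t'<b_i$ and $C<\infty$. Let $h_i'$ equal $h_i$ on the part of $(-\infty,t]\cup[b,t']$ where $|h_i/y_i|\le C$, and zero elsewhere. Define $h_j'$ by (20). The relative hazard perturbations of both samples and their integrals are bounded, so $h'$ is the score of a path used in Theorem 3.

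As $C\to\infty$, $h_j'\to h_j$ in $L^2(v_j)$ on $(-\infty,t]$. On $(t,b)$ the function $U_ih'$ is constant. So the limiting squared norm of $h_j'$ there is at most a constant times $\{U_jh(t)\}^2q_j(t)$. Since $q_jv_j\le1$, for any $t_0<t$ we have
$$\{U_jh(t)\}^2q_j(t)\le2\{U_jh(t_0)\}^2q_j(t)+2\int_{t_0}^{b}h_j^2\,dv_j .$$
The right side tends to zero when $t\uparrow b$ and then $t_0\uparrow b$. Letting also $t'\uparrow b_i$, we obtain $h'\to h$ in $H$. ◇
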